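\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{mydef}{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\sloppy

\title{The Sample Complexity of Certainty Equivalence under Empirical Noise Models in Average-Cost Optimal Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

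\begin{abstract}
We study average-cost control of systems $x_{t+1}=F(x_t,u_t,w_t)$ with bounded costs, where $F$ is known and the noise law is replaced by the empirical measure of $n$ samples. The certainty equivalent controller solves the average cost optimality equation of this empirical model and applies a minimizing policy to the true system. We determine how many samples it needs. Fix $a\ge4$ and consider models with at most $2^d$ states, at most $d^a$ actions, and a one-step minorization constant of at least $d^{-a}$. The worst-case sample complexity is $\exp(\Theta(\sqrt{d\log d}))$, whereas a number of samples polynomial in $d$ suffices when value iteration is stopped early. The upper bound needs no ergodicity of the empirical model. The lower bound holds with two actions and comes from a system that runs an interactive proof about the sample. We then consider additive noise models on Euclidean spaces with finitely many actions, a bounded measurable drift, and a noise density bounded below on compact sets. Here certainty equivalence is almost surely asymptotically optimal if the drift is rounded to a number of digits that tends to infinity and is $o(\log^2n)$. A scalar example with continuous drift and Gaussian noise shows that the rounding cannot be omitted.
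\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
Let $\X$ be a Borel state space and $\U$ a finite action space. We consider the system
\[
X_{t+1}=F(X_t,U_t,W_t),\qquad t=0,1,\dots,
\]
where $F$ is measurable and $\{W_t\}$ is i.i.d.\ with law $\mu$. The transition kernel $\T(\cdot|x,u)$ is the image of $\mu$ under $F(x,u,\cdot)$, and we write $\T v(x,u)=\int v(x')\T(dx'|x,u)$. For a measurable cost $c:\X\times\U\to[0,1]$ and a possibly history dependent policy $\gamma$, let
\[
J_\infty(\T,\gamma)=\limsup_{M\to\infty}\frac1M E^{\T,\gamma}_{x_0}\Big[\sum_{t=0}^{M-1}c(X_t,U_t)\Big],\qquad J^*_\infty(\T)=\inf_\gamma J_\infty(\T,\gamma).
\]
The \emph{loss} of $\gamma$ is $J_\infty(\T,\gamma)-J_\infty^*(\T)$. Our only ergodicity hypothesis concerns the true system.

\begin{assumption}\label{minor}
There are $\epsilon\in(0,1]$ and a probability measure $\nu$ such that $\T(\cdot|x,u)\ge\epsilon\nu(\cdot)$ for all $(x,u)$.
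\end{assumption}

The controller knows $F$ and $c$. In place of $\mu$ it has independent samples $w^1,\dots,w^n$ from $\mu$, and it forms the empirical model
\[
\T_n(\cdot|x,u)=\frac1n\sum_{i=1}^n\delta_{F(x,u,w^i)}(\cdot).
\]

\begin{mydef}
A stationary policy $\gamma_n$ is \emph{certainty equivalent} if $\gamma_n(x)$ attains the minimum, for every $x$, in the average cost optimality equation (ACOE)
\begin{equation}\label{acoe}
j_n+v_n(x)=\min_{u\in\U}\big[c(x,u)+\T_nv_n(x,u)\big],
\end{equation}
for some solution consisting of a constant $j_n$ and a bounded measurable $v_n$.
\end{mydef}

This is the class of policies used by Kara, Raginsky and Y\"uksel \cite[Section 4]{KRY}. As they observe, optimality from one initial state would leave a policy undetermined on the states that the estimated model does not visit. We address two problems.

\medskip\noindent{\bf Problem P1: Sample complexity.} How large must $n$ be for certainty equivalent policies to exist and to have small loss?

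\medskip\noindent{\bf Problem P2: Consistency on continuous spaces.} For $F(x,u,w)=G(x,u)+w$ and a noise law with a density, does their loss tend to zero as $n\to\infty$?

\subsection{Literature Review and Contributions}
The starting point of this paper is \cite{KRY}. Its Theorem 4.2 shows that ACOE policies of approximate models are asymptotically optimal under continuous weak convergence of the kernels. This relaxes the total variation convergence required in \cite[Chapter 3]{HL}, and empirical noise models are the main motivation. The proof, however, uses uniform ergodicity of the approximate models as well as of the true one. In the application to Problem P2 \cite[Theorem 6.1]{KRY}, ergodicity is checked only for the true model. It does not pass to $\T_n$, since the measures $\T_n(\cdot|x,u)$ are atomic and typically mutually singular. Fan and Glynn \cite{FG} examine this difficulty for chains without control. They give examples of inconsistent plug-in estimates, together with sufficient conditions for consistency.

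Several positive results avoid the difficulty. One can estimate a density for the noise \cite{GM}, or impose ergodicity, contraction or Lipschitz conditions that control the approximate model \cite{GLM,ZSY}. For a fixed discount factor, parametric rates and limit theorems are available \cite{SC,CIM,ZSY}. For finite horizons, knowledge of $F$ is known to reduce the dependence on the size of the state space \cite{WSSW}. None of these results bounds the loss of the solution of (\ref{acoe}) under Assumption \ref{minor} alone. On a finite space one can wait until $\T_n$ is close to $\T$ in total variation, which takes on the order of $|\X|$ samples.

The situation is different when fresh independent samples are drawn at every state-action pair. Plug-in methods are then minimax optimal up to logarithms, for discounted costs \cite{AKY} and, with a small anchoring modification, for uniformly mixing average-cost models \cite{ZC}. The number of samples per pair depends only polylogarithmically on $|\X|$. Zurek and Chen \cite{ZC} also show that a bound on the optimal bias span alone is not enough for the plug-in method. These analyses use the independence between states. In our setting all states share one sample.

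\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item[(i)] For finite models under Assumption \ref{minor}, the loss of every certainty equivalent policy is at most $n^{-1/4}$ with high probability once
\[
\ln n\ \ge\ C\Big(\sqrt{\ln(|\X||\U|)\,\ln(2|\U|/\epsilon)}+\ln(2|\U|/\epsilon)\Big).
\]
Theorem \ref{upper} gives an explicit bound, which also covers infinite state spaces with finitely many post-decision states.
\item[(ii)] This has the right order in the exponent when $|\X|\le2^d$, $|\U|\le d^a$ and $\epsilon\ge d^{-a}$, for any fixed $a\ge4$. The worst-case sample complexity is then $\exp(\Theta(\sqrt{d\ln d}))$ (Theorem \ref{lower} and Corollary \ref{sharp}). The models in the lower bound have two actions and optimal cost near $0$, and every certainty equivalent policy has cost near $1$.
\item[(iii)] Problem P2 has a positive answer for every bounded measurable $G$ and every density bounded below on compact sets, provided that $G$ is rounded to a growing number $o(\ln^2n)$ of digits (Theorem \ref{rounded}). Without rounding the answer is negative, even for continuous $G$, two actions and Gaussian noise (Theorem \ref{gauss}). Thus \cite[Theorem 6.1]{KRY} needs a further hypothesis.
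\end{itemize}

The upper bound uses the splitting of a minorized kernel \cite{Num}, and the counting of words with repeated letters that is familiar from random graphs and random Cayley graphs \cite{BS,AR}. The lower bound uses standard tools from interactive proofs: low-degree extensions \cite{BFLS}, the sum-check protocol \cite{LFKN}, and the reduction of two claims about a polynomial to one \cite{GKR}. The view of a public-coin prover as a stochastic controller goes back to \cite{Pap,Con}. What we add is the passage from fixed control laws to the optimizing one in the upper bound, and a verifier whose memory survives the empirical noise but not the true noise in the lower bound.

\section{Supporting Results}

\subsection{Consequences of minorization}
Let $\spn(v)=\sup v-\inf v$, and let $\|\cdot\|_{TV}$ be the total variation norm, so that mutually singular probability measures are at distance $2$. Define
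\[
Tv(x)=\min_u[c(x,u)+\T v(x,u)],\qquad T_nv(x)=\min_u[c(x,u)+\T_nv(x,u)].
\]
A stationary policy is \emph{greedy for $v$} if it attains the minimum in $T_nv$.

We recall some standard consequences of Assumption \ref{minor}; see \cite[Chapter 3]{HL}. The operator $T$ contracts the span by the factor $1-\epsilon$. There is a bounded $v^*$ with $Tv^*=v^*+j^*$ and $\spn(v^*)\le1/\epsilon$, where $j^*=J^*_\infty(\T)$. Put
\[
\gap(x,u)=c(x,u)+\T v^*(x,u)-v^*(x)-j^*\ \ge0,
\]
and fix $\gamma^*$ with $\gap(x,\gamma^*(x))=0$ for all $x$. Every stationary policy $\gamma$ has a unique invariant measure $\pi_\gamma$, and from every initial state
\begin{equation}\label{loss}
J_\infty(\T,\gamma)-j^*=\int\gap(x,\gamma(x))\,\pi_\gamma(dx).
\end{equation}
The Poisson equation of $\gamma$ also has a solution of span at most $1/\epsilon$. If $\T'$ is another kernel satisfying Assumption \ref{minor}, integrating this equation against the invariant measure of $\gamma$ under $\T'$ gives
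\begin{equation}\label{pert}
|J_\infty(\T,\gamma)-J_\infty(\T',\gamma)|\le\frac1{2\epsilon}\sup_{x,u}\|\T(\cdot|x,u)-\T'(\cdot|x,u)\|_{TV}.
\end{equation}

\begin{mydef}
A model has \emph{$N$ post-decision states} if $F(x,u,w)=f(G(x,u),w)$, where $f$ and $G$ are measurable and $G$ takes values in a set $\Y$ of size $N$.
\end{mydef}

In this case we regard $\T v$ and $\T_nv$ as functions on $\Y$. Every finite model is of this form with $N=|\X||\U|$.

\subsection{Approximation by a finite horizon}
It is well known that a short planning horizon limits the effect of model errors; see e.g.\ \cite{JKSL}. We record one version as a benchmark.

\begin{proposition}\label{short}
Suppose that Assumption \ref{minor} holds and that there are $N$ post-decision states. For any $H\ge1$, with probability at least $1-\delta$, every policy that is greedy for $T_n^H0$ has loss at most
\[
(1-\epsilon)^H+2(H+1)\eta_0,\qquad\text{where }\ \eta_0=\frac1\epsilon\sqrt{\frac{\ln(2N(H+1)/\delta)}{2n}}.
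\]
\end{proposition}

\begin{proof}
The functions $v^i=T^i0$ are deterministic and have span at most $1/\epsilon$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\T_nv^i-\T v^i|\le\eta_0$ for all $i\le H$. Then $\|T_n^H0-v^H\|_\infty\le H\eta_0$, so a greedy policy $\gamma$ satisfies
\[
c(x,\gamma(x))+\T v^H(x,\gamma(x))\le v^{H+1}(x)+2(H+1)\eta_0.
\]
The function $v^{H+1}-v^H$ has span at most $(1-\epsilon)^H$ and infimum at most $j^*$. Integration against $\pi_\gamma$ gives the bound.
\end{proof}

\section{Robustness to Empirical Noise Models}

The bound in Proposition \ref{short} grows with the horizon, so it says nothing about (\ref{acoe}). The next theorem has no horizon in it.

\begin{theorem}\label{upper}
Suppose that Assumption \ref{minor} holds and that there are $N$ post-decision states. For $n\ge2$ put
\[
k=12+\Big\lceil\frac{12\ln N}{\ln n}\Big\rceil,\qquad
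\eta=\frac1\epsilon\sqrt{\frac{\ln(2Nn^3)}{2n}},\qquad
B=250\,k^2\Big(\frac{|\U|}{\epsilon^2}\Big)^k\eta .
\]
If $B\le1$, the following statements hold together with probability at least $1-18n^{-3}$.
\begin{itemize}
\item[(i)] Every bounded measurable $v$ with $\spn(T_nv-v)\le3\eta$ satisfies $\spn(v-v^*)\le B$, and every policy that is greedy for such a $v$ has loss at most $B$.
\item[(ii)] Equation (\ref{acoe}) has a solution, and every certainty equivalent policy has loss at most $B$.
\end{itemize}
Moreover, there is an absolute constant $C$ such that $B\le n^{-1/4}$ whenever
\begin{equation}\label{enough}
\ln n\ge C\Big(\sqrt{\ln N\,\ln(2|\U|/\epsilon)}+\ln(2|\U|/\epsilon)\Big).
\end{equation}
\end{theorem}

The proof has two parts. On the event that the noise regenerates $k$ times in a row, control laws fixed in advance forget the initial state, and they do so at a rate of about $n^{-1/2}$ per step. This is why $k$ can be as small as $\ln N/\ln n$. An optimal policy depends on the sample, but over $k$ steps it uses one of only $|\U|^k$ action sequences, and each of these can be imitated by fixed control laws.

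We assume $B\le1$ for the rest of this section. Since $\eta\ge n^{-1/2}$ and $k\ge12$, this implies
\begin{equation}\label{small}
32k\eta|\U|^k\le1,\qquad 2k|\U|^2/\epsilon\le n^{1/4}.
\end{equation}

\subsection{Forgetting under fixed control laws}
Let $\alpha(y,w)\in[0,1/\epsilon]$ be the density $d\nu/d\T(\cdot|y)$ evaluated at $f(y,w)$. For bounded measurable $\phi$,
\begin{equation}\label{split}
\int\alpha(y,w)\phi(f(y,w))\,\mu(dw)=\int\phi\,d\nu .
\end{equation}
By Hoeffding's inequality, with probability at least $1-2n^{-3}$,
\begin{equation}\label{hoef}
|\T_nv^*(y)-\T v^*(y)|\le\eta\quad\text{and}\quad\Big|\frac1n\sum_i\alpha(y,w^i)-1\Big|\le\eta\qquad\text{for all }y\in\Y.
\end{equation}
For a stationary policy $\gamma$ write $G_\gamma(x)=G(x,\gamma(x))$, and define the $\Y\times\Y$ matrix
\[
S_\gamma(y,\cdot)=\frac1n\sum_{i=1}^n\alpha(y,w^i)\,\delta_{G_\gamma(f(y,w^i))}(\cdot).
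\]
The matrix $\epsilon S_\gamma$ is entrywise at most the transition matrix of the post-decision state under $\T_n$ and $\gamma$.

\begin{lemma}\label{forget}
Let $\{\gamma_u,\,u\in\U\}$ be stationary policies that do not depend on the sample. With probability at least $1-18n^{-3}$, (\ref{hoef}) holds and
\[
\|(\delta_y-\delta_{y'})S_{\gamma_{u_1}}\cdots S_{\gamma_{u_k}}\|_{TV}\le\tfrac14|\U|^{-k}
\]
for all $y,y'\in\Y$ and $u_1,\dots,u_k\in\U$.
\end{lemma}

\begin{proof}
Let $\nu_\gamma$ be the image of $\nu$ under $G_\gamma$. Define signed matrices
\[
K_\gamma^w(y,\cdot)=\alpha(y,w)\,\delta_{G_\gamma(f(y,w))}+(1-\alpha(y,w))\,\nu_\gamma,\qquad K_\gamma=\frac1n\sum_iK_\gamma^{w^i}.
\]
Each row of $K_\gamma^w$ has sum $1$ and norm at most $2/\epsilon$. By (\ref{split}), every row of $\int K^w_\gamma\mu(dw)$ equals $\nu_\gamma$.

Fix $y,y',y''$ and $u_1,\dots,u_k$, and let $Z$ be the entry at $y''$ of $(\delta_y-\delta_{y'})K_{\gamma_{u_1}}\cdots K_{\gamma_{u_k}}$. Expanding the product writes $Z$ as the average of terms $Z_I$, $I\in\{1,\dots,n\}^k$, with $|Z_I|\le2(2/\epsilon)^k$.

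Suppose that some index occurs exactly once among the $2k$ entries of $(I,I')$. Then $E[Z_IZ_{I'}]=0$. Indeed, integrating out that sample gives a matrix with equal rows, and the row vector to its left has sum zero. All other pairs $(I,I')$ contain at most $k$ distinct indices, so there are at most $n^kk^{2k}$ of them. Hence
\[
E|Z|\le(EZ^2)^{1/2}\le2\Big(\frac{2k}{\epsilon\sqrt n}\Big)^k.
\]
Sum $|Z|$ over the $N^3|\U|^k$ choices. By Markov's inequality and (\ref{small}), the sum exceeds $|\U|^{-k}/8$ with probability at most
\[
16N^3\Big(\frac{2k|\U|^2}{\epsilon\sqrt n}\Big)^k\le16N^3n^{-k/4}\le16n^{-3}.
\]

Under (\ref{hoef}), the rows of $K_\gamma-S_\gamma$ have norm at most $\eta$, and the rows of $K_\gamma$ and $S_\gamma$ have norm at most $1+2\eta$. Replacing $K$ by $S$ therefore changes each row of a $k$-fold product by at most $k\eta(1+2\eta)^{k-1}\le2k\eta$. Since $4k\eta\le|\U|^{-k}/8$, the claim follows.
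\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Put $\theta=20k\eta\epsilon^{-k}$ and
\[
\gamma_u(x)=\begin{cases}u&\text{if }\gap(x,u)\le\theta,\\ \gamma^*(x)&\text{otherwise.}\end{cases}
\]
These policies depend only on the true model. We work on the event of Lemma \ref{forget}.

\medskip\noindent\emph{Step 1: an equation for the error.} Let $v$ be as in (i). Set $\psi=v-v^*$ and $\Phi=\T_n\psi$, and add a constant to $v$ so that $\min\Phi=0$. Define
\[
\Psi(x)=\min_u\big[\gap(x,u)+\Phi(G(x,u))\big].
\]
By (\ref{hoef}), $\Psi-\psi$ is within $\eta$ of $T_nv-v-j^*$, so $\spn(\Psi-\psi)\le5\eta$. Also $\inf\psi\le\Psi\le\sup\psi$, so $\Psi-\psi$ has nonpositive infimum and nonnegative supremum. Therefore $|\Psi-\psi|\le5\eta$, and
\begin{equation}\label{err}
|\Phi(y)-\T_n\Psi(y)|\le5\eta\qquad\text{for all }y\in\Y.
\end{equation}
Let $y_-$ and $y_+$ be a minimizer and a maximizer of $\Phi$.

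\medskip\noindent\emph{Step 2: paths from the minimizer.} Run the empirical model from $y_0=y_-$ under a policy $\gamma$ that attains the minimum in $\Psi$. That is, for independent uniform indices $i_1,\dots,i_k$, let
\[
x_t=f(y_{t-1},w^{i_t}),\qquad u_t=\gamma(x_t),\qquad y_t=G(x_t,u_t).
\]
Iterating (\ref{err}) shows that the nonnegative variable $\Sigma=\sum_{t=1}^k\gap(x_t,u_t)+\Phi(y_k)$ has mean at most $5k\eta$.

Give each path the weight $n^{-k}\prod_t\alpha(y_{t-1},w^{i_t})$, which is at most $\epsilon^{-k}$ times its probability. The total weight is at least $(1-\eta)^k\ge3/4$. The paths with $\Sigma>\theta$ have weight at most $5k\eta\epsilon^{-k}/\theta=1/4$. So there is a sequence $(\bar u_1,\dots,\bar u_k)$ such that the paths with $\Sigma\le\theta$ and with these actions have weight at least $|\U|^{-k}/2$.

On each such path, $\gamma_{\bar u_t}(x_t)=\bar u_t$ for all $t$, and $\Phi(y_k)\le\theta$. Writing $S=S_{\gamma_{\bar u_1}}\cdots S_{\gamma_{\bar u_k}}$, we obtain
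\[
S(y_-,\{\Phi\le\theta\})\ge\tfrac12|\U|^{-k}.
\]

\medskip\noindent\emph{Step 3: imitation from the maximizer.} Lemma \ref{forget} now gives $S(y_+,\{\Phi\le\theta\})\ge|\U|^{-k}/4$. Run the empirical model from $y_+$ under $\gamma_{\bar u_1},\dots,\gamma_{\bar u_k}$. Every action has gap at most $\theta$, and the run ends in $\{\Phi\le\theta\}$ with probability at least $p=\frac14(\epsilon/|\U|)^k$. Iterating (\ref{err}) in the other direction,
\[
\Phi(y_+)\le5k\eta+k\theta+\theta+(1-p)\Phi(y_+).
\]
Hence
\[
\spn(\Phi)=\Phi(y_+)\le3k\theta/p=240k^2(|\U|/\epsilon^2)^k\eta.
\]
It follows that $\spn(\psi)\le\spn(\Phi)+10\eta\le B$. If $u$ is a greedy action at $x$, comparing it with $\gamma^*(x)$ gives $\gap(x,u)\le2\eta+\spn(\Phi)\le B$. Together with (\ref{loss}), this proves (i).

\medskip\noindent\emph{Step 4: existence.} Let $V_\beta$ be the optimal $\beta$-discounted cost for $\T_n$, and normalize $0\le v^*\le1/\epsilon$. The discounted Bellman operator of $\T_n$ moves $v^*+j^*/(1-\beta)$ by at most $\eta+(1-\beta)/\epsilon$. Thus
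\[
\|(1-\beta)V_\beta-j^*\|_\infty\le\eta+2(1-\beta)/\epsilon.
\]
Since $T_n(\beta V_\beta)-\beta V_\beta=(1-\beta)V_\beta$, part (i) applies to $\beta V_\beta$ for $\beta$ close to $1$. Put $\kappa_\beta=\min_y\beta\T_nV_\beta(y)$. The vectors $\beta\T_nV_\beta-\kappa_\beta\in\R^\Y$ and the numbers $(1-\beta)\kappa_\beta$ are bounded. Along a sequence $\beta\uparrow1$ they converge to some $W$ and $j_n$.

Along this sequence, $V_\beta-\kappa_\beta$ converges uniformly to $v_n(x)=\min_u[c(x,u)+W(G(x,u))]$, and $\T_nv_n=W+j_n$. So $(j_n,v_n)$ solves (\ref{acoe}). Part (i) applies to every solution, which proves (ii).

\medskip
Finally, let $A=2|\U|/\epsilon$. Under (\ref{enough}) we have $\ln N=O(\ln^2n)$, and
\[
\ln B\le-\tfrac12\ln n+O\Big(\ln A+\frac{\ln N\ln A}{\ln n}+\ln\ln n\Big)\le-\tfrac14\ln n
\]
if $C$ is large enough. \qed

\section{Lack of Robustness below the Threshold}

\begin{theorem}\label{lower}
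There are absolute constants $C$ and $n_0$ such that, for every $n\ge n_0$, there is a finite model with the following properties.
\begin{itemize}
\item[(i)] $\U=\{0,1\}$, $\ln|\X|\le C\ln^2n/\ln\ln n$, and Assumption \ref{minor} holds with $\epsilon=(\ln n)^{-6}$.
\item[(ii)] $J^*_\infty(\T)\le3/n$.
\item[(iii)] With probability at least $1-1/n$ over a sample of size $n$, certainty equivalent policies exist, and each of them satisfies $J_\infty(\T,\gamma_n)\ge1-2/\ln n$.
\end{itemize}
\end{theorem}

The model depends on $n$ but not on the sample. It is a machine whose memory is occasionally overwritten by adding a random vector, which comes with a visible label. Under the true noise this erases the memory. Under the empirical noise the label identifies the vector, so a controller that knows the sample can tell the machine how to undo the addition.

The machine cannot check such a statement directly. Instead it merges all of them into one claim about a polynomial that encodes the sample. A false claim is exposed much more often than it turns true. The certainty equivalent controller therefore pays for a fresh start when it meets a label that it has not seen. In the true system almost every label is unseen.

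All inequalities in this section are for sufficiently large $n$.

\subsection{The model}
Put $\ell=\ln n$ and
\[
D=\lceil\sqrt\ell\,\rceil,\quad m=\Big\lceil\frac{3\ell}{\ln D}\Big\rceil,\quad q=\Big\lceil\frac{7\ell}{\ln\ell}\Big\rceil,\quad r=m+q+3,\quad\epsilon=\ell^{-6},\quad L=\Big\lceil\frac{\ln\ell}{\epsilon}\Big\rceil.
\]
Then $n^3\le D^m\le Dn^3$ and $D\le r=O(\ell/\ln\ell)$. Let $\K$ be a field of characteristic two with $(D^m+1)^7\le|\K|\le2(D^m+1)^7$. Fix a set $\mathbb H\subset\K$ of size $D$, a set $\Lambda\subset\K\setminus\{0\}$ of size $D^m$, and a bijection $s\mapsto\bar s$ from $\Lambda$ to $\mathbb H^m$. We identify $h\in\K^{r-1}$ with the polynomial $h(\xi)=\sum_{j=1}^{r-1}h_j\xi^j$.

A \emph{claim} is a pair $(P,\lambda)\in\K^{m+1}\times\K$, with the coordinates of $P$ numbered $0,\dots,m$. The noise is $w=(s,a,\iota)$, with independent components. The \emph{label} $s$ is uniform on $\Lambda\cup\{0\}$, the vector $a$ is uniform on $\K^{r-1}$, and $\iota$ is Bernoulli with mean $2\epsilon$.

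The state of the machine consists of a \emph{word} $z\in\K^r$, a workspace, and a flag $e\in\{-1,0,1\}$. The flag is $0$ unless stated otherwise. Internal computations take no time. Time is spent on the following operations, and actions and noise are ignored except as specified.
\begin{itemize}
\item \emph{Reading} an element of $\K^j$ from the controller, one action bit per step.
\item \emph{Drawing a challenge}: the labels of the next seven noise values are encoded injectively as an element of $\K$.
\item \emph{Testing} a pair $(s_0,h)\in\Lambda\times\K^{r-1}$, in one step. Action $1$ declines the test and starts the penalty phase described below. Action $0$ accepts it. In that case a fee $\varphi=\one\{h\ne0\}/n$ is charged, and the flag of the next state is
\[
e=\one\{h=0,\ s=s_0,\ \iota=1\}-\one\{h\ne0,\ w=(s_0,h,1)\}.
\]
At all other times $\varphi=0$.
\end{itemize}
The machine also makes \emph{checks}. A failed check starts the penalty phase.

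To \emph{open} a claim $(P,\lambda)$ along coordinate $j$, the machine reads a univariate polynomial $g$ and checks that $g(P_j)=\lambda$. The degree of $g$ is less than $r$ if $j=0$, and less than $D$ otherwise. To \emph{close} the claim at $\xi$, it replaces $P_j$ by $\xi$ and $\lambda$ by $g(\xi)$.

To \emph{merge} two claims, it does the following for $j=0,\dots,m$: it opens both along $j$, draws one challenge, and closes both at that challenge. The two points are then equal. It checks that the two values are equal and returns the common claim.

\medskip\noindent{\bf Rounds.} A round with word $z$ runs as follows. The word itself is unchanged until the last item.
\begin{enumerate}
\item Wait one step. Copy $z$ to a working word $y$, and let $\mathsf C$ be the claim $(0,0)$.
\item While $y_1\ne0$, do the following. Check that $y_1\in\Lambda$ and that the length $j$ of $y$ exceeds $m+3$. Read $h\in\K^{r-1}$, check that $h\ne0$, and test $(y_1,h)$. Draw a challenge $\xi$, and replace $\mathsf C$ by its merge with the claim $((\xi,\bar y_1),h(\xi))$. Replace $y$ by the shorter word $(y_2-h_1,\dots,y_j-h_{j-1})$.
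\item Replace $\mathsf C$ by its merge with the claim $(y_2,\dots,y_{m+3})$.
\item Take a copy of $\mathsf C$. For $j=1,\dots,m$, open it along $j$, wait one step, and close it at the first coordinate of $\bar s$, where $s$ is the label of that step. (If $s=0$, use a fixed element of $\mathbb H$.) The copy now has the form $((\xi,\bar s_0),\lambda)$ with $s_0\in\Lambda$. Read $h\in\K^{r-1}$, check that $h(\xi)=\lambda$, and test $(s_0,h)$.
\item Clear the workspace and start a new round with the word $(0,\mathsf C,0,\dots,0)$.
\end{enumerate}

\noindent{\bf Penalty phase.} The workspace is cleared and the word is set to $z^\circ=(0,\mathsf C^\circ,0,\dots,0)$, where $\mathsf C^\circ$ is the claim $(0,1)$. Call this state $x^\circ$. The phase lasts $L$ steps. During it the machine reads a word into the workspace, and at the end it starts a round with that word.

\medskip\noindent{\bf Interrupts.} One rule overrides all of the above. If the noise at any step has $\iota=1$ and $s\ne0$, the workspace is cleared and a new round starts with the word
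\begin{equation}\label{mask}
(s,\ z_1+a_1,\ \dots,\ z_{r-1}+a_{r-1}).
\end{equation}
At a step that tests $(s_0,h)$, the labels $s_0$ and $0$ are exchanged for the purpose of this rule. In particular, a nonzero flag never coincides with an interrupt.

\medskip
Let $\X$ be the set of configurations that can be reached from the start of a round with any word. The cost is
\[
c=\frac{1+e+\varphi}{n}+\Big(1-\frac3n\Big)\one\{\text{penalty phase}\}\ \in[0,1].
\]
A configuration is described by $O(r)$ field elements and a few counters, so $\ln|\X|=O(\ell^2/\ln\ell)$. A round takes $O(r^3\ell)$ steps, which is less than $\ell^4$.

Under $\mu$, an interrupt has the same probability at every state and action, and this probability lies in $[\epsilon,2\epsilon]$. The resulting word is uniform on $\Lambda\times\K^{r-1}$. This proves Theorem \ref{lower}(i).

\subsection{Valid words}
A \emph{table} is a map $A:\Lambda\to\K^{r-1}$. Let $E_s$ be the polynomial in $m$ variables, of degree less than $D$ in each, that equals $1$ at $\bar s$ and $0$ on the rest of $\mathbb H^m$. Define
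\[
Q(\xi,p)=\sum_{s\in\Lambda}A(s)(\xi)\,E_s(p).
\]
Then $Q(\xi,\bar s)=A(s)(\xi)$ and $Q(0,\cdot)=0$. A claim $(P,\lambda)$ is \emph{true} if $Q(P)=\lambda$. A test of $(s,h)$ is \emph{true} if $h=A(s)$.

Let $y$ be a word of length $j\ge m+3$. It is \emph{valid of depth $0$} if $y_1=0$ and $(y_2,\dots,y_{m+3})$ is a true claim. It is \emph{valid of depth $i+1$} if $y_1\in\Lambda$, the entry $h=A(y_1)$ is nonzero, and $(y_2-h_1,\dots,y_j-h_{j-1})$ is valid of depth $i$. All other words, including shorter ones, are invalid. Validity of depth $i$ depends only on the first $m+3+i$ letters. The word $z^\circ$ is invalid.

\emph{Honest play} supplies the entries of $A$ and the restrictions of $Q$ to coordinate lines, and accepts every test. From a valid word, whatever the noise, honest play fails no check and takes only true tests. Unless interrupted, it ends the round with a valid word of depth $0$.

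\begin{proof}[Proof of Theorem \ref{lower}(ii)]
After an interrupt produces the word $z$, choose $h\ne0$ with $h_j=z_{j+1}$ for $j\le m+3$. Then $z$ is valid for the table whose only nonzero entry is $A(z_1)=h$. Play honestly for this table until the next interrupt. After the first interrupt, this policy never enters the penalty phase. Its average cost is at most $3/n$.
\end{proof}

\subsection{The empirical model}
Write $w^i=(s^i,a^i,\iota^i)$. By a union bound and Chernoff's inequality, the following hold with probability at least $1-1/n$:
\begin{itemize}
\item the labels $s^i$ are distinct and nonzero, and all $a^i$ are nonzero;
\item at most $3\epsilon n$ samples have $\iota^i=1$;
\item for each element of $\mathbb H$, at least $n/(2D)$ samples have $\iota^i=0$ and have that element as the first coordinate of $\bar s^i$.
\end{itemize}
Fix such a sample. From now on the table is $A(s^i)=a^i$ when $\iota^i=1$, with $A(s)=0$ for all other $s$.

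Under $\T_n$, a round is interrupted with probability at most $3\epsilon\ell^4\le1/\ell$. By (\ref{mask}), an interrupt turns a valid word of depth $i<q$ into a valid word of depth $i+1$, and it turns an invalid word into an invalid word.

\begin{lemma}\label{sound}
Consider a round that starts with an invalid word, under $\T_n$ and any policy.
\begin{itemize}
\item[(i)] The probability that it ends at the start of a round with a valid word is at most $\delta=\ell^5n^{-7}$. If $z_1\in\Lambda$, the same bound holds from the first test of the round.
\item[(ii)] With probability at least $n^{-4}$, it ends at $x^\circ$ or contains an accepted false test.
\end{itemize}
\end{lemma}

\begin{proof}
At each challenge the machine evaluates at most two polynomials, which were read before the challenge began. Call the challenge \emph{lucky} if one of them differs from the corresponding restriction of $Q$ but agrees with it at the challenge. There are fewer than $2r$ lucky values. Each has probability at most $n^{-7}$, because the labels are distinct. So a lucky challenge occurs in the round with probability at most $\ell^4rn^{-7}\le\delta$.

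Suppose that no challenge is lucky. If a false claim is opened and the check passes, the polynomial read is incorrect, so the claim is still false after closing. A merge with a false input therefore fails a check or returns a false claim.

If some $h$ in item 2 differs from $A(y_1)$, a false claim is merged into $\mathsf C$. Otherwise $y$ remains invalid, and the claim in item 3 is false. In both cases, $\mathsf C$ is false if the round reaches item 4. Since interrupts preserve invalidity, this proves the first part of (i). When $z_1\in\Lambda$, no challenge precedes the first test, which gives the second part.

For (ii), with probability at least $1-1/\ell-\delta$ the round has reached $x^\circ$ or begins item 4 with a false claim. Each polynomial that passes its check in item 4 from a false claim differs from the correct one at some point of $\mathbb H$, since both have degree less than $D$. The next step selects that point, with no interrupt, with probability at least $1/(2D)$.

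If this happens $m$ times, the final claim is false, and every $h$ with $h(\xi)=\lambda$ differs from $A(s_0)$. The controller must then fail the check, decline, or accept a false test. Allowing for interrupts in the remaining steps, the event in (ii) has probability at least
\[
(1-1/\ell-\delta)(1-1/\ell)(2D)^{-m}=n^{-3-o(1)}\ge n^{-4}.\qedhere
\]
\end{proof}

\subsection{The certainty equivalent policy}

\begin{proof}[Proof of Theorem \ref{lower}(iii)]
Under $\T_n$, the start of a round with any prescribed word can be reached from every state through the penalty phase. Under every policy, some round starts within a bounded time. The empirical model is thus weakly communicating, so (\ref{acoe}) has a solution \cite[Chapters 8 and 9]{Put}. Fix any solution and any minimizing policy $\gamma_n$.

At an accepted test of $(s_0,h)$, the fee plus the empirical mean of the next flag is exactly $\one\{h\ne A(s_0)\}/n$. The flag does not affect the dynamics. Therefore $V=v_n-e/n$ does not depend on the flag, and $V$ and $\rho=j_n-1/n$ solve the ACOE, with the same minimizers, for the cost
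\[
\bar c=(1-3/n)\one\{\text{penalty phase}\}+n^{-2}\one\{\text{a false test is accepted}\}.
\]
In particular $\rho\ge0$. For every policy and every bounded stopping time $\sigma$,
\begin{equation}\label{stop}
V(x)\le E_x\Big[\sum_{t<\sigma}(\bar c(X_t,U_t)-\rho)+V(X_\sigma)\Big],
\end{equation}
with equality under $\gamma_n$. Write $V(z)$ for the value at the start of a round with word $z$. Normalize $\min_zV(z)=0$, and put $\overline V=\max_zV(z)$.

\medskip\noindent\emph{Step 1: the range of $V$.} From any word, declining the first test costs nothing and leads to $x^\circ$ unless there is an interrupt. Applying (\ref{stop}) at a maximizing word gives $\overline V\le V(x^\circ)$.

From $x^\circ$, the controller can supply a minimizing word. The phase is completed with probability $p\ge(1-3\epsilon)^L\ge\ell^{-4}$. Thus $V(x^\circ)\le L+(1-p)\overline V$, and
\begin{equation}\label{range}
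\overline V\le V(x^\circ)\le L\ell^4\le\ell^{11}.
\end{equation}

\noindent\emph{Step 2: the gain.} For $0\le i\le q$, let $V_i$ be the maximum of $V$ over valid words of depth at most $i$, and let $V_{q+1}=\overline V$. Honest play for one round gives
\[
\rho+V_i-V_0\le(V_{i+1}-V_0)/\ell,\qquad 0\le i\le q.
\]
Hence $\rho\le\ell^{-q}\,\overline V\le\ell^{11}n^{-7}$. Put $\omega=\rho\ell^4+\delta\ell^{11}$, so that $\omega\le2\ell^{16}n^{-7}$.

\medskip\noindent\emph{Step 3: invalid words.} Let $b$ be the minimum of $V$ over invalid words. Run $\gamma_n$ for one round from a word that attains it. Let $p_1$ be the probability of accepting a false test and $p_2$ the probability of ending at $x^\circ$. Equality in (\ref{stop}), Lemma \ref{sound}(i) and (\ref{range}) give
\[
b\ge p_1n^{-2}+b+p_2(V(x^\circ)-b)-\omega.
\]
By Lemma \ref{sound}(ii), $p_1+p_2\ge n^{-4}$. So $\min\{n^{-2},V(x^\circ)-b\}\le n^4\omega$. Since $n^4\omega<n^{-2}$, we conclude that
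\[
b\ge V(x^\circ)-n^4\omega.
\]

\noindent\emph{Step 4: unseen labels.} Consider the first test of a round whose word has $z_1\in\Lambda$ and $A(z_1)=0$. The word is invalid. The test is false, because $h\ne0$. By (\ref{range}), declining gives $\bar c+\T_nV\le V(x^\circ)$. For accepting, we follow $\gamma_n$ to the end of the round and use Lemma \ref{sound}(i):
\[
\bar c+\T_nV\ \ge\ n^{-2}+b-\omega\ \ge\ V(x^\circ)+n^{-2}-(n^4+1)\omega\ >\ V(x^\circ).
\]
So $\gamma_n$ declines.

\medskip\noindent\emph{Step 5: the true system.} Under $\T$, interrupts occur independently at a constant rate in $[\epsilon,2\epsilon]$. Each produces an independent word, which has $A(z_1)=0$ with probability at least $1-n^{-2}$. From such a word, unless there is a further interrupt, $\gamma_n$ reaches $x^\circ$ in fewer than $\ell^4$ steps: it either fails the check $h\ne0$ or declines the test.

At any time after $L$, the last interrupt occurred between $\ell^4$ and $L$ steps earlier with probability at least $1-3\epsilon\ell^4-(1-\epsilon)^L$. Therefore
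\[
J_\infty(\T,\gamma_n)\ge\Big(1-\frac3n\Big)\Big(1-\frac3{\ell^2}-\frac1\ell-\frac1{n^2}\Big)\ge1-\frac2\ell.\qedhere
\]
\end{proof}

\subsection{The sample complexity}
Let $\mathcal M_a(d)$ be the class of models with $|\X|\le2^d$ and $|\U|\le d^a$ that satisfy Assumption \ref{minor} with $\epsilon=d^{-a}$. Let $n_a(d)$ be the least integer with the following property. For every $n\ge n_a(d)$ and every model in $\mathcal M_a(d)$, with probability at least $2/3$, certainty equivalent policies exist and all have loss at most $1/2$.

\begin{corollary}\label{sharp}
For every $a\ge4$ there are constants $c_1,c_2>0$ such that, for all large $d$,
\[
\exp\big(c_1\sqrt{d\ln d}\,\big)\le n_a(d)\le\exp\big(c_2\sqrt{d\ln d}\,\big).
\]
The same holds for the subclass of models with two actions.
\end{corollary}

\begin{proof}
The upper bound follows from (\ref{enough}) with $N\le2^dd^a$. For the lower bound, apply Theorem \ref{lower} with $n=\lceil\exp(c_1\sqrt{d\ln d})\rceil$. Then $\ln^2n/\ln\ln n=(2+o(1))c_1^2d$, so $|\X|\le2^d$ if $c_1$ is small. Also $(\ln n)^{-6}\ge d^{-4}$ for large $d$.
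\end{proof}

On the same class, Proposition \ref{short} with $H=\lceil2d^a\rceil$ attains loss $1/2$ with $O(d^{4a+1})$ samples. The superpolynomial sample size is thus caused by solving the empirical problem to optimality.

\section{Application to Data-Driven Learning with Additive Noise}

We now turn to the setting of \cite[Theorem 6.1]{KRY}:
\[
X_{t+1}=G(X_t,U_t)+W_t,\qquad \X=\R^p,
\]
where the noise has a density $\phi$. Here $\|\T_n(\cdot|x,u)-\T(\cdot|x,u)\|_{TV}=2$ for every $n$.

\subsection{Robustness with a rounded drift}
For $h\in(0,1]$, let $G_h$ be $G$ with each coordinate rounded down to a multiple of $h$. Put $\tau(h)=\sup_{|z|_\infty\le h}\|\phi(\cdot-z)-\phi\|_1$, which tends to zero with $h$.

\begin{theorem}\label{rounded}
Let $\U$ be finite, let $G$ be bounded and measurable, and let $\phi$ be bounded below by a positive constant on each compact set. Suppose that $h_n\to0$ and $\ln(1/h_n)=o(\ln^2n)$. Then, almost surely, for all large $n$ the empirical model with drift $G_{h_n}$ has certainty equivalent policies, and each of them satisfies
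\[
J_\infty(\T,\gamma_n)-J^*_\infty(\T)\le n^{-1/2+o(1)}+O(\tau(h_n))\ \longrightarrow\ 0.
\]
For nondegenerate Gaussian noise and $h_n=1/n$, the loss is $O(\sqrt{\ln n/n})$. The implied constants depend on the model, including $p$.
\end{theorem}

\begin{proof}
Let $\T^h$ be the kernel with drift $G_h$ and the true noise. The kernels $\T$ and $\T^h$, $h\le1$, satisfy Assumption \ref{minor} with a common $\epsilon$ and with $\nu$ uniform on the unit cube. The model $\T^{h_n}$ has $N=O(h_n^{-p})$ post-decision states. In Theorem \ref{upper} we therefore have $k=o(\ln n)$ and $B=n^{-1/2+o(1)}$.

By the Borel--Cantelli lemma, the conclusion of that theorem holds for all large $n$, almost surely. By (\ref{pert}), the loss in $\T$ is then at most $B+\tau(h_n)/\epsilon$. For Gaussian noise and $h_n=1/n$, the number $k$ is bounded and $\tau(h_n)=O(1/n)$.
\end{proof}

No continuity of $G$ or $c$ is needed, and the sample is not smoothed.

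\subsection{Lack of robustness with the exact drift}

\begin{theorem}\label{gauss}
There is a continuous $G:\R\times\{0,1\}\to[0,1/32]$ such that the following holds for standard Gaussian noise and the cost $c(x,u)=\frac{31}{32}u+G(x,u)$. The optimal cost satisfies $J^*_\infty(\T)\le1/32$. Almost surely, for all large $n$:
\begin{itemize}
\item[(i)] equation (\ref{acoe}) has no bounded measurable solution;
\item[(ii)] every stationary policy that is average-cost optimal for $\T_n$ from every initial state has $J_\infty(\T,\gamma)\ge0.9$;
\item[(iii)] for all $\beta$ close enough to $1$, depending on the sample, every stationary policy that is $\beta$-discounted optimal for $\T_n$ from every initial state has $J_\infty(\T,\gamma)\ge0.9$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app}. The drift has ripples on infinitely many scales. A finite sample is in phase with infinitely many of them, and on those scales the empirical model never forgets its initial state. The system has a bounded continuous drift and an everywhere positive noise density, which are the conditions used for the additive model in the proof of \cite[Theorem 6.1]{KRY}. It also satisfies the hypotheses of Theorem \ref{rounded}.

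\section{Conclusion}
We determined the sample complexity of certainty equivalent average-cost control, up to a constant in the exponent, when the number of actions and the inverse minorization constant are at most $d^a$ for $d$-bit states and a fixed $a\ge4$. For additive noise with finitely many actions, we showed that rounding the drift gives consistency, and that consistency can fail without it.

We have not determined whether the bound $\exp(O(\sqrt d))$ is sharp when $|\U|$ and $\epsilon$ are fixed. Our upper bound also uses a one-step minorization, which is stronger than the multi-step conditions in \cite{KRY}. Finally, the drift in Theorem \ref{gauss} is not Lipschitz, and we leave open whether rounding is needed for Lipschitz drifts.

\appendix

\section{Proof of Theorem \ref{gauss}}\label{app}

\noindent\emph{The drift.} Let $b_j=2^{-5^j}$ for $j\ge1$. Define a $1$-periodic step function by
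\[
g(\theta,u)=\begin{cases}0&\text{if }\theta\in[0,\frac18),\\ \frac12&\text{if }\theta\in[\frac12,\frac58),\\ \frac12(1-u)&\text{otherwise in }[0,1).\end{cases}
\]
Let $\chi:[0,1]\to[0,1]$ be the Cantor function of the two-piece Cantor set with ratio $1/16$. For each $i$, outside $2^i$ intervals of length $16^{-i}$, it is locally constant with values in $2^{-i}\Z$.

Obtain a continuous periodic function $g_j$ from $g$ as follows. For $\theta_0\in\{0,\frac18,\frac12,\frac58\}$ and $\theta\in[\theta_0,\theta_0+b_j]$, interpolate from the left limit of $g$ at $\theta_0$ to its right limit, with weight $\chi((\theta-\theta_0)/b_j)$. Set
\[
G(x,u)=\sum_{j\ge1}b_j\,g_j(x/b_j,u).
\]
This is continuous with values in $[0,1/32]$. The policy $u=0$ has cost at most $1/32$. We will use the fact that the density of a standard Gaussian modulo $1$ lies between $1/2$ and $2$.

\medskip\noindent\emph{Regular points.} Let $J=\lfloor\log_{100}n\rfloor$ and $b=b_J$, so that $b_{J+1}=b^5$. Let $G^J$ be the sum of the first $J$ terms of $G$, and let $\Gamma=\frac12b^2\Z\cap[0,1)$. Call $x$ \emph{regular} if
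\begin{itemize}
\item for both $u$, the function $G^J(\cdot,u)$ is constant on $[x,x+b^5]$, with value in $\Gamma$;
\item for each $j>J$, the distance from $x/b_j$ to $\frac18\Z$ exceeds $2b_j$.
\end{itemize}
The set of irregular points is $1$-periodic. Taking $2^{-i}=b$ in the description of $\chi$, we see that each level $j\le J$ contributes at most $4b^{-1}\cdot2b^4$ to its measure in $[0,1)$. The levels $j>J$ contribute at most $32\sum_{j>J}b_j\le b^3$ in total. So this measure is at most $9Jb^3$.

\medskip\noindent\emph{Properties of the sample.} Almost surely, the following hold for all large $n$.
\begin{itemize}
\item[(a)] The point $\lambda+w^i$ is regular for all $\lambda\in\Gamma$ and $i\le n$.
\item[(b)] For all $\lambda,\lambda'\in\Gamma$ there is an $i\le n$ with $G^J(\lambda+w^i,u)=G^J(\lambda'+w^i,u)$ for both $u$.
\item[(c)] Call a level $j>J$ \emph{frozen} if $w^i/b_j\in[0,\frac18)$ modulo $1$ for all $i\le n$. For almost every $x$, some frozen level has $x/b_j\in[\frac14,\frac12)$ modulo $1$.
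\end{itemize}
Property (a) fails with probability at most $36nJb$. This is summable, since $b\le2^{-n^{1/3}/5}$.

For (b), it suffices that for each $j\le J$, both $(\lambda+w^i)/b_j$ and $(\lambda'+w^i)/b_j$ lie in $[\frac5{32},\frac12)\cup[\frac{21}{32},1)$ modulo $1$. In each cell of the grid $b_j\Z$, this condition holds on at most five intervals, of total relative length at least $3/8$. These intervals contain at least a quarter of the cells of length $b_{j+1}$. So one sample satisfies all $J$ conditions with probability at least $4^{-J}/2$. Property (b) thus fails with probability at most $4b^{-4}\exp(-n4^{-J}/2)$. This is summable, since $5^J\le n^{0.35}$ and $4^J\le n^{0.31}$.

The conditions in (c) for different $j$ concern disjoint binary digits of $(w^1,\dots,w^n,x)$. Under Lebesgue measure on a unit cube they are independent and have equal positive probabilities. So (c) follows from the second Borel--Cantelli lemma and Fubini's theorem.

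\medskip\noindent\emph{The empirical dynamics.} For regular $x$, the post-decision state $G(x,u)$ has the form
\begin{equation}\label{form}
y=\lambda+\sum_{j>J}b_j\sigma_j,\qquad\lambda\in\Gamma,\quad\sigma_j\in\{0,\tfrac12\},
\end{equation}
with $\sigma_j=g(x/b_j,u)$. In (\ref{form}), the sum over $j>J$ is at most $b^5$. For a given level $j$, the coarser terms are multiples of $b_j$, and the finer terms add up to at most $b_j^5$. By (a), the map $y\mapsto G(y+w^i,u)$ therefore preserves the form (\ref{form}), and it acts by
\[
\lambda\mapsto G^J(\lambda+w^i,u),\qquad\sigma_j\mapsto g(w^i/b_j+\sigma_j,u).
\]

Fix a regular $x$ as in (c), and any policy that starts at $x$ with action $0$. Define a second policy that starts with action $1$ and then copies the actions that the first would take under the same noise. This is admissible, because the noise can be recovered from the states. After time $0$, the two costs differ by the difference of the post-decision states. We compare their components.

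By (b), the two values of $\lambda$ merge with probability at least $1/n$ at each step, whatever the action. The same holds at a level $j>J$ if some $w^i/b_j$ lies outside $[0,\frac18)\cup[\frac12,\frac58)$ modulo $1$. At any other level, each sample either keeps or flips $\sigma_j$, regardless of the action. If some sample flips it, the expected difference has Ces\`aro and Abel limit zero. Otherwise the level is frozen, and $\sigma_j$ never changes.

The expected cost of the first policy minus that of the second thus has Ces\`aro and Abel limit
\[
\sum_{j\text{ frozen}}b_j\big(g(x/b_j,0)-g(x/b_j,1)\big),
\]
uniformly over the first policy. Every term is nonnegative, and by (c) at least one is positive.

\medskip\noindent\emph{Conclusion.} At almost every regular $x$, no average-cost optimal policy for $\T_n$ starts with action $0$. If (\ref{acoe}) had a bounded solution, the optimal cost would be the same from all states, and any first action would be compatible with optimality. This proves (i).

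A policy as in (ii) uses action $1$ at almost every regular point. Under $\T$, the next state is regular with probability at least $1-18Jb^3$. So its true cost is at least $\frac{31}{32}(1-18Jb^3)>0.95$ for large $n$.

For (iii), the Abel limit shows that at almost every regular $x$, action $0$ is not $\beta$-optimal once $\beta$ is close enough to $1$. The densities $\phi(\cdot-y)$, $0\le y\le1/32$, have a common integrable bound. Dominated convergence and the preceding estimate now give (iii). \qed

\end{document}
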